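# Facet-inducing rank inequalities for sparse packing designs and triple systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The packing designs with given parameters on a set $V$ span a polytope. Each $S\subseteq V$ yields a rank inequality for it, the subpacking inequality, which bounds the number of blocks inside $S$. Moura determined when this inequality induces a facet for partial Steiner triple systems (PSTSs), and proved that it does so for $m$-sparse PSTSs when $4\le |S|\le m+2$. We remove the upper bound on $|S|$. For every $m$ and every $|S|\ge4$, the inequality induces a facet of the $m$-sparse PSTS polytope if and only if some maximum $m$-sparse PSTS on $S$ has two points of different degrees. For $m$-sparse packings of pairs by blocks of any size $k$, $3\le k<|S|$, the same condition is necessary and sufficient, together with an extendibility condition when $S\ne V$. For triple systems we list the facet-inducing sizes when $m\ge4$ and $|S|\le 6m/5+4$, when $|S|$ is large in terms of $m$, and when $m=4$. Moura's sparseness facets are also generalized to every strength $t\ge2$ and block size $k>t$. For $t\ge3$ and larger sets $S$ we obtain partial results.

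## 1. Introduction

This article concerns the facets of polytopes whose vertices are packing designs. We first describe the designs, then their polytopes and what is known about them.

Let $2\le t<k$, and write $\binom Vk$ for the family of $k$-subsets of a $v$-set $V$. A *$t$-$(v,k,\lambda)$ packing* is a set $\mathcal B\subseteq\binom Vk$ of *blocks* such that no $t$-set lies in more than $\lambda$ blocks. It is a *design* if every $t$-set lies in exactly $\lambda$ blocks. The number $t$ is the *strength*, and a $2$-$(v,3,1)$ packing is a *partial Steiner triple system* (PSTS). The *degree* $r_a$ of a point $a$ is the number of blocks containing it. A packing is *regular* if all points have the same degree, and a point of degree zero is *isolated*.

Put
$$n_l=(k-t)l+t.$$
For $m\ge2$, a family of $k$-sets is *$m$-sparse* if any $l$ of its members cover more than $n_l$ points, for $2\le l\le m$ (see [11]). The $2$-sparse families are exactly the $t$-$(v,k,1)$ packings. For triple systems this is the notion introduced by Erdős, who conjectured that $m$-sparse Steiner triple systems exist for all large admissible orders. Kwan, Sah, Sawhney and Simkin [14] proved the conjecture, and Delcourt and Postle [6] extended it to all $t$ and $k$. Delcourt, Henderson, Lesgourgues and Postle [5] obtained sparse decompositions of dense graphs. Maximum PSTSs that are $4$-sparse were constructed in [8].

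Let $\mathcal I$ be either the family of $t$-$(v,k,\lambda)$ packings on $V$ or the family of $m$-sparse $t$-$(v,k,1)$ packings on $V$. Throughout, $S\subseteq V$ and $s=|S|>k$. Let $D(s)$ be the largest size of a member of $\mathcal I$ with all blocks inside $S$. A member attaining it is an *optimum on $S$*, and is regarded as a packing with point set $S$. Let $P(S)\subseteq\mathbb R^{\binom Sk}$ be the convex hull of the incidence vectors of the members of $\mathcal I$ with all blocks inside $S$. The *subpacking inequality*
$$\sum_{B\in\binom Sk}x_B\le D(s)\tag{1}$$
is valid for $P(V)$.

These inequalities were introduced by Moura [16], who proved two facet theorems for triple systems. For ordinary PSTSs, (1) induces a facet exactly when $s\equiv4,5\pmod 6$ [16, Theorem 2]. For $m$-sparse PSTSs, it induces a facet when $s\le m+2$ [16, Theorem 3]; in that range it is called a *sparseness inequality*. We know of no later extension of either theorem. The existence results above give values of $D(s)$ but do not address facets. The closest analogue is due to Raymond [17], who showed that clique inequalities induce facets of the Turán polytope of graphs whenever the Turán graph has unequal parts.

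Section 2 expresses the dimension of the face induced by (1) through the action of the symmetric group. Section 3 contains our main result, Theorem 2. It characterizes the facet-inducing subpacking inequalities for $m$-sparse packings of strength two, for all $k$, $m$, $s$ and $v$. In Section 4 we prove that sparseness inequalities induce facets for every strength, and give partial results for larger sets. In Section 5 we turn Theorem 2 into explicit lists in several ranges of the parameters. Section 6 describes the cases that remain open.

## 2. Independence systems, symmetry and the dimension of a face

In this section we collect the tools that apply to every strength. The family $\mathcal I$ is closed under taking subfamilies and under permuting points, and the polytopes $P(S)$ are full dimensional. We write $X+y$ and $X-y$ for adding and removing one element.

**Lemma 1** (Adding a block). *Let $\mathcal B$ be $m$-sparse. Let $B$ be a $k$-set that has at most $t$ points covered by $\mathcal B$ and meets each block in fewer than $t$ points. Then $\mathcal B+B$ is $m$-sparse.*

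**Proof.** Together with one other block, $B$ covers more than $2k-t=n_2$ points. Together with $l-1$ other blocks, $3\le l\le m$, it covers more than $n_{l-1}+(k-t)=n_l$ points. □

For $S\ne V$, call $S$ *extendible* if $\mathcal B+A\in\mathcal I$ for some optimum $\mathcal B$ on $S$ and some $k$-set $A$ with $|A\cap S|=k-1$. The next proposition adapts [16, Propositions 3 and 4].

**Proposition 1.** *Let $S\neq V$.*

1. *Inequality (1) induces a facet of $P(V)$ if and only if it induces a facet of $P(S)$ and $S$ is extendible.*
2. *If $k=t+1$ and some optimum on $S$ is irregular, then $S$ is extendible.*

**Proof.** By [4, 15] (see [16, Proposition 1]), (1) induces a facet of $P(V)$ if and only if it induces a facet of $P(S)$ and $\binom Sk$ is *closed*. Closed means that every $k$-set $A'\not\subseteq S$ can be added to some optimum on $S$. This implies extendibility.

Conversely, let $\mathcal B$ and $A$ witness extendibility, and let $A'\not\subseteq S$ be a $k$-set. After applying a permutation of $S$ to $\mathcal B$ and $A$, we have $A'\cap S\subseteq A$. Then any $t$-subset of $A'$ covered by $\mathcal B$ lies in $A$. Also, $A'$ adds at least as many points as $A$ to any union of blocks of $\mathcal B$. Hence $\mathcal B+A'\in\mathcal I$.

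For Part 2, an irregular optimum is not a design. So some $t$-set $T\subseteq S$ lies in fewer than $\lambda$ blocks, where $\lambda=1$ in the sparse case. We may add $T+z$ for any $z\notin S$, using Lemma 1 in the sparse case. □

The following is a form of the critical graph argument used in [16].

**Lemma 2** (Exchanging a block). *Suppose that replacing a block $B$ of an optimum on $S$ by a set $B'$ with $|B\cap B'|=k-1$ gives another optimum on $S$. Then (1) induces a facet of $P(S)$. In particular, this holds if some optimum has an isolated point.*

**Proof.** Let $c^Tx=c_0$ hold for all optima. Then $c_B=c_{B'}$. By symmetry, $c$ takes equal values on any two $k$-subsets of $S$ sharing $k-1$ points, so $c$ is constant. Thus the equation is a multiple of equality in (1). If $b$ is isolated, take any block $B$, any $a\in B$, and $B'=B-a+b$. □

Let $h=\min(k,s-k)$. For $0\le j\le h$, a *$j$-cube* $C$ is a sequence of $j$ disjoint ordered pairs $(a_1,b_1),\dots,(a_j,b_j)$ of points of $S$. Define
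$$\chi_C(B)=\prod_{i=1}^j\bigl(\mathbf 1_B(a_i)-\mathbf 1_B(b_i)\bigr),\qquad \chi_C(\mathcal B)=\sum_{B\in\mathcal B}\chi_C(B).$$
So $\chi_C(B)\ne0$ precisely when $B$ contains exactly one point of each pair. Let $U_j\subseteq\mathbb R^{\binom Sk}$ be spanned by the vectors $\chi_C$ of the $j$-cubes. These spaces are the eigenspaces of the Johnson scheme.

**Theorem 1** (Classical; see [7, 9, 12]). *The space $\mathbb R^{\binom Sk}$ is the orthogonal direct sum of $U_0,\dots,U_h$. These are pairwise non-isomorphic irreducible modules for the symmetric group on $S$, and $\dim U_j=\binom sj-\binom s{j-1}$.*

Call $\mathcal B$ *$j$-balanced* if $\chi_C(\mathcal B)=0$ for every $j$-cube $C$. This is Delsarte's notion of a $\{j\}$-design [7]. Being $1$-balanced is the same as being regular.

**Proposition 2** (Dimension of the face). *Let $Z$ be the set of $j\in[1,h]$ for which every optimum on $S$ is $j$-balanced. The face of $P(S)$ induced by (1) has dimension*
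$$\binom sk-1-\sum_{j\in Z}\left(\binom sj-\binom s{j-1}\right).$$
*In particular, it is a facet if and only if $Z=\emptyset$.*

**Proof.** The linear span of the optima is invariant under permutations of $S$. By Theorem 1, it is the sum of those $U_j$ to which it is not orthogonal, that is, of those with $j\notin Z$. The optima lie in a hyperplane missing the origin, so their affine hull has dimension one less than their span. □

We shall need one identity. Write $(x)_i=x(x-1)\cdots(x-i+1)$. Fix distinct points $a_1,\dots,a_j$, let $A$ be the set they form, and put $N=s-j$. Let $B$ be a $k$-set missing exactly $i$ points of $A$, and put $u=|B\setminus A|=k-j+i$. Summing over all ways to complete the cube gives
$$\sum_{b_1,\dots,b_j}\chi_C(B)=(-1)^i(u)_i\,(N-u)_{j-i}.\tag{2}$$
Indeed, a term is nonzero exactly when the partners of the $i$ missing points lie in $B\setminus A$ and the other partners lie outside $A\cup B$. It then equals $(-1)^i$.

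## 3. Subpacking inequalities for packings of strength two

In this section $t=2$. By Proposition 2, an irregular optimum is necessary for (1) to induce a facet of $P(S)$. We show that it is also sufficient, beginning with two lemmas on the levels $j\ge2$.

**Lemma 3.** *A $2$-$(s,k,1)$ packing $\mathcal B$ with two intersecting blocks is not $j$-balanced for any $3\le j\le h$.*

**Proof.** Let $B,B'$ be blocks with $B\cap B'=\{p\}$.

**Case 1:** $k\ge4$. Choose $a_1,a_2\in B-p$, $a_3=p$ and $b_1,b_2,b_3\in B'-p$. Since $j\le h$, these pairs extend to a $j$-cube $C$ with all $a_i\in B$ and all $b_i\notin B$. A block on which $\chi_C$ is nonzero contains three points of $B\cup B'$. It therefore shares two points with $B$ or with $B'$, and so equals one of them. Now $\chi_C(B)=1$, while $\chi_C(B')=0$ because $a_3,b_3\in B'$. Hence $\chi_C(\mathcal B)=1$.

**Case 2:** $k=3$. Here $j=3$ and $N=s-3\ge3$. Sum (2) over all blocks, with $A=B$. The block $B$ contributes $(N)_3$. Each block disjoint from $B$ contributes $-6$, and there are at most $(N)_3/6$ of these. Each remaining block, including $B'$, contributes $2(N-2)>0$. The total is positive, so some $\chi_C(\mathcal B)$ is nonzero. □

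Let $f(a,c)$ be the number of blocks containing both $a$ and $c$. Expanding $\chi_C$ shows that a family is $2$-balanced if and only if, for all $a\ne b$,
$$f(a,c)-f(b,c)\ \text{ does not depend on }c\in S\setminus\{a,b\}.\tag{3}$$

**Lemma 4.** *A $2$-balanced $2$-$(s,k,1)$ packing without isolated points is a design.*

**Proof.** Suppose that $f(b,c)=0$. As $c$ is not isolated, $f(a,c)=1$ for some $a\notin\{b,c\}$. By (3), $f(a,d)-f(b,d)=1$, and hence $f(b,d)=0$, for all $d\notin\{a,b\}$. Since $k\ge3$, the point $b$ is isolated, a contradiction. □

**Theorem 2** (Subpacking facets for sparse packings of strength two). *Let $m\ge2$ and $3\le k<s\le v$, and let $\mathcal I$ consist of the $m$-sparse $2$-$(v,k,1)$ packings. Then (1) induces a facet of $P(V)$ if and only if both of the following hold:*

1. *some optimum on $S$ is irregular;*
2. *$S=V$ or $S$ is extendible.*

*If all optima on $S$ are regular, then the face of $P(S)$ induced by (1) has dimension $\binom sk-\binom s2$ when the optima are designs, and $\binom sk-s$ otherwise.*

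**Proof.** By Proposition 1 we may take $S=V$. If some optimum has an isolated point, then it is irregular and Lemma 2 gives a facet. Assume from now on that no optimum has an isolated point.

Every optimum then has two intersecting blocks. Otherwise its blocks partition $S$, and there are at least two of them because $s>k$. Replace a point $b$ of one block by a point of another block. By Lemma 1 the result is an optimum, and $b$ is isolated in it, contrary to our assumption.

It follows that $s\ge2k-1$ and $h\ge2$. Lemma 3 gives $Z\subseteq\{1,2\}$. If one optimum is a design, then all are, since they have the same number of blocks. Designs are regular and satisfy (3), so in this case $Z=\{1,2\}$. If no optimum is a design, Lemma 4 gives $2\notin Z$. Then $Z=\{1\}$ if all optima are regular, and $Z=\emptyset$ otherwise. Proposition 2 now gives every assertion. □

For $k=3$, Proposition 1 shows that the second condition follows from the first. The average degree of an optimum is then $3D(s)/s$, so we obtain the following.

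**Corollary 1** (Subpacking facets for $m$-sparse PSTSs). *Let $m\ge2$ and $4\le s\le v$. Inequality (1) induces a facet of the $m$-sparse PSTS polytope if and only if some maximum $m$-sparse PSTS on $s$ points is irregular. In particular, it induces a facet whenever $s\nmid3D(s)$.*

**Remark 1.** For ordinary PSTSs, $s\lfloor (s-1)/2\rfloor-3D(s)$ equals $0$ if $s\equiv0,1,2,3$, equals $1$ if $s\equiv4$, and equals $4$ if $s\equiv5\pmod6$ [18]. In the first case all degrees attain their upper bound $\lfloor(s-1)/2\rfloor$. In the other two, $s\nmid3D(s)$. This recovers [16, Theorem 2]. The same conclusion holds for $m$-sparse PSTSs whenever some maximum PSTS on $s$ points is $m$-sparse.

The criterion also holds for every index $\lambda$, under an explicit bound on $s$.

**Proposition 3** (Arbitrary index). *For $2$-$(v,k,\lambda)$ packings with $s\ge2\lambda k^3$, inequality (1) induces a facet of $P(S)$ if and only if some optimum on $S$ is irregular.*

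**Proof.** Let $\mathcal B$ be an irregular optimum, and let $\{a_1,\dots,a_k\}$ be a block. Choose further points $b_1,\dots,b_k$ in turn, each lying on no block through two earlier points, where all the $a_i$ count as earlier. At each step fewer than $2k+2\lambda k^2(k-2)<s$ points are excluded.

Let $j\ge3$, and let $C$ consist of the first $j$ pairs. A block on which $\chi_C$ is nonzero contains at least three points of $C$. It contains none of $b_1,\dots,b_j$, since the last one it contained would violate our choice. Hence $\chi_C(\mathcal B)>0$. If $\mathcal B$ is not $2$-balanced, then $Z=\emptyset$ and we are done.

Otherwise take $a,b$ with $r_a>r_b$. The differences in (3) are equal and sum to $(k-1)(r_a-r_b)>0$. Thus $f(b,c)<\lambda$ for all $c\notin\{a,b\}$. Since $r_a>r_b$, some block $B$ has $a\in B$, $b\notin B$ and $B-a+b\notin\mathcal B$. Replacing $B$ by $B-a+b$ gives an optimum, and Lemma 2 applies. □

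## 4. Sparseness facets for arbitrary strength

We now allow any $2\le t<k$. The case $(t,k)=(2,3)$ of the next theorem is [16, Theorem 3]. Our proof does not need Erdős configurations.

**Theorem 3** ($l$-sparseness facets). *Let $\mathcal I$ consist of the $m$-sparse $t$-$(v,k,1)$ packings. Let $2\le l\le m$ and $n_{l-1}<s\le n_l$. Then $D(s)=l-1$, and*
$$\sum_{B\in\binom Sk}x_B\le l-1$$
*induces a facet of $P(V)$ if and only if $s=n_l$ or $s=v$.*

**Proof.** We build blocks $B_1,B_2,\dots$, calling a point of $B_i$ *new* if it lies in no earlier block. Take $|B_1\cap B_2|=t-1$. For $i\ge3$, form $B_i$ from $k-t$ new points, a point $q_i\in B_1\setminus B_{i-1}$, and $t-1$ points of $B_{i-1}$ of which at least one is new in $B_{i-1}$.

No earlier block contains all $t$ old points of $B_i$. By Lemma 1, the family $\{B_1,\dots,B_i\}$ is $m$-sparse. For $i\ge2$ it covers $n_i+1$ points, and $B_1$ alone covers $n_1$ points. So $B_1,\dots,B_{l-1}$ fit in $S$. Sparseness forbids $l$ blocks in $S$, and hence $D(s)=l-1$.

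If $l=2$ or $s>n_{l-1}+1$, this optimum has an isolated point. If $l=3$, we may replace, in $B_2$, a point of $B_1\cap B_2$ by a point of $B_1\setminus B_2$. If $l\ge4$, we may change $q_{l-1}$, because $|B_1\setminus B_{l-2}|\ge k-t+1\ge2$. In every case Lemma 2 gives a facet of $P(S)$.

Finally, let $s<v$. If $s=n_l$, place $B_1,\dots,B_l$ on $S+z$, where $z\notin S$ is a new point of $B_l$. This shows that $S$ is extendible. If $s<n_l$, then $s+1$ points cannot carry $l$ blocks, so $S$ is not extendible. Proposition 1 completes the proof. □

For larger sets we use arithmetic consequences of balance. Related divisibility conditions in the Johnson scheme are studied in [13].

**Lemma 5.** *Let $\mathcal B\subseteq\binom Sk$ be $j$-balanced, where $1\le j\le h$. Then*

1. *$s-j+1$ divides $(k)_j|\mathcal B|$;*
2. *$s-j$ divides $(k-1)_{j-1}(r_a-r_b)$ for all $a,b\in S$.*

**Proof.** Modulo $N+1=s-j+1$ we have
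$$(N-u)_{j-i}\equiv(-1)^{j-i}(u+1)\cdots(u+j-i).$$
Since $u+j-i=k$, the right side of (2) is congruent to $(-1)^j(k)_j$ for every block. Summing over $\mathcal B$ gives Part 1.

For Part 2, take $(a,b)$ as the first pair, fix $a_2,\dots,a_j$, and sum over $b_2,\dots,b_j$. A block containing both or neither of $a,b$ contributes zero. To any other block, with $a$ or $b$ deleted, apply the same congruence on $S\setminus\{a,b\}$, with parameters $s-2$, $k-1$, $j-1$. Modulo $s-j$, every block $B$ therefore contributes
$$(\mathbf 1_B(a)-\mathbf 1_B(b))(-1)^{j-1}(k-1)_{j-1}.$$
Now sum over $\mathcal B$. □

**Theorem 4** (Arithmetic conditions). *For $t$-$(v,k,\lambda)$ packings and for $m$-sparse $t$-$(v,k,1)$ packings, each of the following implies that (1) induces a facet of $P(S)$:*

1. *$s-j+1\nmid(k)_jD(s)$ for all $1\le j\le h$;*
2. *some optimum on $S$ has points $a,b$ with $0<r_a-r_b<(s-k)/(k-1)!$.*

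**Proof.** Under the second condition, $0<(k-1)_{j-1}(r_a-r_b)<s-j$ for all $j\in[1,h]$. So in both cases Lemma 5 gives $Z=\emptyset$. □

**Corollary 2** (Packings of triples by quadruples). *For $3$-$(v,4,1)$ packings and $12\le s\le v$, inequality (1) induces a facet of $P(V)$ if and only if $s\equiv5\pmod6$.*

**Proof.** Every degree is at most $R$, the size of a maximum PSTS on $s-1$ points. It is known that $D(s)=\lfloor sR/4\rfloor$; the last cases were settled by Bao and Ji [1]. In an optimum, the nonnegative integers $R-r_a$ therefore sum to the remainder $\sigma$ of $sR$ modulo $4$.

By Remark 1, $6R$ equals $(s-1)(s-2)$, $(s-1)(s-3)$, $s^2-3s-6$ or $s^2-4s+1$, according as $s$ modulo $6$ lies in $\{2,4\}$, $\{1,3\}$, $\{0\}$ or $\{5\}$. In the first three cases $\sigma=0$, so all optima are regular. In the last case $sR$ is odd, so two degrees differ by an amount in $[1,\sigma]$. We have $\sigma=1$ for $s=17$ and $\sigma\le3$ for $s\ge23$. Thus $\sigma<(s-4)/6$, and Theorem 4 and Proposition 1 apply. □

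For every strength, the criterion of Section 3 holds in a range that is superlinear in $m$.

**Theorem 5.** *There is $c=c(t,k)>0$ with the following property. For $m$-sparse $t$-$(v,k,1)$ packings and $k<s\le c\,m^{1+1/(kt-k-t)}$, inequality (1) induces a facet of $P(S)$ if and only if some optimum on $S$ is irregular.*

**Proof.** By Proposition 2 and Theorem 3, it suffices to prove $Z\subseteq\{1\}$ when $s>n_m$. Write $D=D(s)$. Every $n_m$-set contains fewer than $m$ blocks, so averaging gives
$$D\le m\binom sk\Big/\binom{n_m}k\le k^ks^k/m^{k-1}.$$
For small enough $c$ this implies $D^{t-1}\le(s/(8k^2))^t$. In particular, $s\ge8k^2$.

Fix an optimum $\mathcal B$. Call a point *light* if its degree is at most $s/(4k)$, and *heavy* otherwise. The number $H$ of heavy points is at most $4k^2D/s$, so $H^t\le2^{-t}D$. Hence $H^t<D$, and also $H<s/2$ because $D<s^t$. A block with at most one light point contains a $t$-set of heavy points, and distinct blocks give distinct $t$-sets. So some block $B$ has two light points $a_1,a_2$.

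For a light point $a$, let $\Gamma(a)$ consist of $a$ and all points sharing a block with it. Then $|\Gamma(a)|\le s/4$. Given $2\le j\le h$, choose a light point $b_1\notin\Gamma(a_2)$, distinct points $b_2,\dots,b_j\notin\Gamma(a_1)\cup\Gamma(b_1)$, and further points $a_3,\dots,a_j\in B$. These form a $j$-cube $C$.

A block on which $\chi_C$ is nonzero contains $a_1$ or $b_1$, so it avoids $b_2,\dots,b_j$. It then contains $a_2$, so it also avoids $b_1$. Every such block contributes $+1$, and $B$ is one of them. Hence $j\notin Z$. □

## 5. Explicit lists of facets

We return to $m$-sparse packings of strength two, and decide the conditions of Theorem 2 in several ranges. For large $s$ we use the following decomposition theorem.

**Theorem 6** (Delcourt et al. [5, Theorems 1.2 and 1.9]). *For $k\ge3$ and $m\ge2$ there are $\varepsilon>0$ and $N_0$ such that the following holds. Let $G$ be a graph on $n\ge N_0$ vertices with minimum degree at least $(1-\varepsilon)n$. Suppose that $k-1$ divides every degree and $\binom k2$ divides the number of edges. Then $G$ decomposes into copies of $K_k$ whose vertex sets form an $m$-sparse packing.*

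In [5] the case $k\ge4$ is obtained by adapting the proof for $k=3$. For $m=2$ the theorem is already in [2].

Define integers $\rho,J,\alpha,\beta$ by
$$s-1=(k-1)\rho+\alpha,\quad 0\le\alpha<k-1,\qquad s\rho=kJ+\beta,\quad0\le\beta<k.$$

**Theorem 7** (Large subsets). *Fix $k\ge3$ and $m\ge2$, and consider $m$-sparse $2$-$(v,k,1)$ packings. For all sufficiently large $s$ the following hold.*

1. *Inequality (1) induces a facet of $P(S)$ if and only if $\beta\ne0$.*
2. *Let $s<v$. If (1) induces a facet of $P(V)$, then $\beta\neq0$ and*
$$\alpha=k-2,\quad\text{or}\quad\beta=k-1,\quad\text{or}\quad(\alpha,\beta)=(0,k-2).\tag{4}$$
*The converse holds if $m=2$, or $k=3$, or $\alpha=k-2$.*

The proof is in Section 5.1. For example, take $k=4$, $m=2$ and $s$ large. Then (1) induces a facet of $P(S)$ exactly for $s\equiv5,6,7,9,10,11\pmod{12}$. It remains a facet on a larger point set exactly for $s\equiv6,7,9,10\pmod{12}$.

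For triple systems we can say more (see Table 1).

**Theorem 8** (Explicit facets for $m$-sparse PSTSs). *Let $m\ge4$ and $4\le s\le v$, and consider the $m$-sparse PSTS polytope.*

1. *If $s\le6m/5+4$, then (1) induces a facet if and only if $s\ne m+4$.*
2. *If $s$ is sufficiently large in terms of $m$, then (1) induces a facet if and only if $s\equiv4,5\pmod6$.*
3. *If $m=4$, then (1) induces a facet if and only if $s\equiv4,5\pmod6$ or $s\in\{6,7,12,13\}$.*

**Table 1.** Subpacking inequalities for $m$-sparse PSTSs, $m\ge4$

| $s$ | $D(s)$ | Facet inducing? |
|---|---|---|
| $4\le s\le m+2$ | $s-3$ | Yes [16] |
| $m+3$ | $m+1$ | Yes |
| $m+4$ | $m+4$ | No |
| $m+5\le s\le 6m/5+4$ | $s\le D(s)<4s/3$ | Yes |
| large, $s\equiv0,1,2,3\pmod 6$ | as in Remark 1 | No |
| large, $s\equiv4,5\pmod 6$ | as in Remark 1 | Yes |

**Proof.** (Part 1.) Theorem 3 covers $s\le m+2$. We claim that
$$D(s)\le3s-2m-8<4s/3\qquad\text{for } m+3\le s\le6m/5+4.\tag{5}$$
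We use induction on $s$, deleting a point as in [16, Proposition 9]. Put $b=3s-2m-7$. In the stated range $3b<4s$, which gives the second inequality. Suppose that an $m$-sparse PSTS on $s$ points has $b$ triples. If $s=m+3$, then $b<s$, so some point has degree at most $2$. Deleting it leaves at least $m$ triples on $m+2$ points, which is impossible. If $s>m+3$, some point has degree at most $3$, and deleting it contradicts (5) for $s-1$.

Next let $n=m+4\ge8$, and take the triples $\{x,x+1,x+3\}$ for $x\in\mathbb Z_n$. They form a PSTS because the differences $\pm1,\pm2,\pm3$ are distinct. It is $m$-sparse provided that every set $T$ with $4\le|T|\le n-2$ contains at most $|T|-3$ triples. This is clear for $|T|=4$.

For $|T|\ge5$, call $x\in T$ *deficient* if $\{x,x+1,x+3\}\not\subseteq T$. We need three deficient points. Split $T$ into maximal cyclic intervals. The last point $y$ of each interval is deficient, and so is $y-2$ if the interval has at least three points. This suffices when there are two or more intervals. When there is only one, $y+2\notin T$, so $y-1$ is deficient as well.

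This system, and the one obtained by deleting a point, attain the bound (5). Thus $D(m+4)=m+4$ and $D(m+3)=m+1$. Since $m+3\nmid3(m+1)$, Corollary 1 gives a facet for $s=m+3$. For $s=m+4$, each degree in an optimum is at least $D(m+4)-D(m+3)=3$, and the average degree is $3$. All optima are regular, so (1) does not induce a facet.

Now let $s>m+4$. Starting from the cyclic system, repeatedly add a triple made of a new point and an uncovered pair. By Lemma 1 we reach an $m$-sparse PSTS with $s$ points and $s$ triples. It is irregular, since its last point has degree $1$. If $D(s)=s$, it is an irregular optimum. Otherwise (5) gives $3<3D(s)/s<4$. In both cases Corollary 1 gives a facet.

(Part 2.) This is Theorem 7 for $k=3$. Here $\beta\ne0$ exactly when $s\equiv4,5\pmod6$, and then (4) always holds.

(Part 3.) For $s\notin\{6,7,10,11,12,13\}$, some maximum PSTS on $s$ points is $4$-sparse [8], and Remark 1 applies. For these six orders, $D(s)$ is $3,5,12,15,19,24$, respectively [16, Section 6]. In each case $s\nmid3D(s)$. □

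The bound $6m/5+4$ is sharp for $m=4$, since $s=9$ does not give a facet.

### 5.1. Proof of Theorem 7

We choose the uncovered pairs first and then decompose the remaining graph. This is the method by which Caro and Yuster [3] found $D(s)$ for ordinary packings.

The *leave* of a packing $\mathcal B$ on $S$ is the graph of uncovered pairs. Put $e_a=\rho-r_a\ge0$. The leave has degree $\alpha+(k-1)e_a$ at $a$, and
$$\sum_{a\in S}e_a=\beta+k\eta,\qquad\text{where }\eta=J-|\mathcal B|\ge0.\tag{6}$$

Conversely, take nonnegative integers $e_a$ with sum $\beta+k\eta$, where $\eta\in\{0,1\}$. The numbers $\alpha+(k-1)e_a$ are bounded in terms of $k$, and their sum $s(s-1)-k(k-1)(J-\eta)$ is even. If a graph $L$ has these degrees, its complement has degrees $(k-1)(\rho-e_a)$ and has $\binom k2(J-\eta)$ edges. By Theorem 6, $L$ is the leave of an $m$-sparse packing with $J-\eta$ blocks.

To construct such graphs we use a consequence of the Erdős–Gallai theorem [10]: any sequence of at least $\Delta^2+\Delta$ integers in $[1,\Delta]$ with even sum is the degree sequence of a graph.

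**Proof of Part 1.** If $\alpha>0$, this consequence provides a leave with $\eta=0$. If $\alpha=\beta=0$, the empty graph does. If $\alpha=0<\beta$, every leave is nonempty and has at least $k$ non-isolated vertices, so (6) forces $\eta\ge1$. A $(k-1)$-regular graph on $k+\beta$ vertices exists by the parity noted above, and it attains $\eta=1$.

Thus, for an optimum, the sum (6) is less than $2k<s$, and it vanishes exactly when $\beta=0$. So the optima are regular if $\beta=0$ and irregular otherwise. Theorem 2 applies. □

**Proof of Part 2.** Suppose that (1) induces a facet of $P(V)$. Then $\beta\ne0$ and $S$ is extendible. So the leave of some optimum contains a clique on a $(k-1)$-set $Q$. If $0<\alpha<k-2$, then $e_a\ge1$ for all $a\in Q$, and (6) gives $\beta=k-1$.

Let $\alpha=0$, so that $\sum e_a=k+\beta\le2k-1$. If some $e_a\ge2$, the leave would have at most $2k-2$ non-isolated vertices and a vertex of degree at least $2k-2$, which is impossible. So, apart from isolated vertices, the leave is $(k-1)$-regular on $k+\beta$ vertices. Exactly $k-1$ edges join $Q$ to the other $\beta+1$ vertices, and each of those has at least $k-1-\beta$ neighbours in $Q$. Hence $(\beta+1)(k-1-\beta)\le k-1$, which gives $\beta\ge k-2$. This proves (4).

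Conversely, assume $\beta\ne0$ and (4). We must show that $S$ is extendible. For $k=3$ this follows from Proposition 1.

**Case 1:** $\alpha=k-2$, with $m$ arbitrary. Choose $X\subseteq S$ with $|X|\equiv s\pmod{2(k-1)}$ and $4k^2\le|X|<4k^2+2k$. There is a graph $L_0$ on $X$ with $\beta$ vertices of degree $2k-3$ and all others of degree $k-2$, since this degree sum has the parity of the even number $s\alpha+(k-1)\beta$. Extend $L_0$ to a graph $L$ on $S$ by partitioning $S\setminus X$ into $w\ge1$ cliques of order $k-1$. Then $L$ has the degrees of a leave with $\eta=0$.

Take $z\notin S$. Let $G$ be the complete graph on $S+z$ with the edges of $L_0$ and the edges from $z$ to $X$ removed. It is the edge-disjoint union of the complement of $L$ on $S$ and $w$ copies of $K_k$. By Theorem 6, it has an $m$-sparse decomposition into $J+w$ blocks. Exactly $w$ of these contain $z$. The other $J$ form an optimum on $S$, to which any one of the $w$ blocks can be added.

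In the remaining cases $m=2$, so it suffices to find an optimum whose leave contains $K_{k-1}$.

**Case 2:** $\alpha>0$ and $\beta=k-1$. Let $e_a=1$ on a $(k-1)$-set $Q$ and $e_a=0$ elsewhere. Make $Q$ a clique, and join each of its vertices to its own $\alpha+1$ vertices outside $Q$. The degrees still required on $S\setminus Q$ are $\alpha$, except for boundedly many equal to $\alpha-1$, and their sum is even. A graph on $S\setminus Q$ therefore realizes them.

**Case 3:** $\alpha=0$. If $\beta=k-2$, join two copies of $K_{k-1}$ by a perfect matching. If $\beta=k-1$, the degree sum $(k-1)(2k-1)$ is even, so $k$ is odd. Delete $(k-1)/2$ disjoint edges from $K_k$, and match their ends to the vertices of a disjoint $K_{k-1}$. In both cases the graph is $(k-1)$-regular on $k+\beta$ vertices, so it is the leave of an optimum. □

## 6. Conclusion and open problems

For sparse packings of strength two, the subpacking inequality induces a facet of $P(S)$ exactly when some optimum on $S$ is irregular. For triple systems, such a facet persists on every larger point set. The following problems are not settled here.

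1. For fixed $t\ge3$, $k$ and $m$, does an irregular optimum imply a facet of $P(S)$ for all large $s$? By Theorem 4, in a counterexample any two distinct degrees of an optimum would differ by at least $(s-k)/(k-1)!$.
2. Prove the converse in Part 2 of Theorem 7 when $k\ge4$, $m\ge3$ and $\alpha\ne k-2$.
3. For $m\ge5$, determine the orders between the first two ranges of Theorem 8 at which every maximum $m$-sparse PSTS is regular.
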